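# Strategyproof Peer Selection of Exactly $k$ Agents with Logarithmic Total Loss under Normalized Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

When the candidates for a grant or a prize review one another, nobody should be able to influence her own chances. The ExactDollarPartition mechanism of Aziz, Lev, Mattei, Rosenschein and Walsh gives each reviewer one dollar of score to divide, and selects exactly $k$ of the $n$ agents in a strategyproof way. It comes with no worst-case guarantee on the quality of the winners.

We make three contributions for reviews normalized in this way. First, we give a randomized strategyproof mechanism that always selects exactly $k$ agents, and whose winners together have an expected score within $O(\log n)$ dollars of that of the best $k$ agents. With at most $m$ reviews per agent, it obtains a fraction $1-O((1+\log\min\{m,k\})/k)$ of the optimum. Second, we develop a rebalancing procedure that corrects the expected number of winners while preserving strategyproofness. Finally, we show that the relative loss is optimal up to a constant factor for fixed $m$, and up to a logarithmic factor in general. Our constants are large, the running time is quasi-polynomial in general, and we do not establish the two monotonicity properties of ExactDollarPartition.

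## 1 Introduction

Many communities must choose their best members by asking the members themselves. Applicants for funding or telescope time review competing applications, and students grade their classmates. The number of awards is usually fixed in advance, so a reviewer near the cutoff can gain by marking down a close rival. An organizer wants to remove this incentive, hand out exactly the available awards, and still choose the candidates with the best reviews.

Aziz et al. [2] showed how to meet the first two goals. Each agent reviews $m$ others, and her scores are normalized to sum to one dollar. Their main theorem states that ExactDollarPartition, which always selects exactly $k$ agents, is strategyproof. They address the third goal through simulations. In the worst case, the mechanism can lose $k/2$ dollars against the $k$ agents with the highest scores (Section 6).

We show that in the same model the three goals are almost compatible. The total loss, summed over all winners, need only be logarithmic.

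**Contributions.** First, we propose a mechanism, ExactDollarWindow, that is strategyproof and anonymous and selects exactly $k$ agents. It needs no clusters, and it works for every $1\le k<n$ and every review assignment. Let OPT be the sum of the $k$ highest scores. On every normalized profile, the expected total score of its winners is at least

$$\mathrm{OPT}-C\left(1+\ln\min\{m,k\}+\ln\frac{\mathrm{OPT}}{k}\right),$$

where $C$ is an absolute constant. The loss is always $O(\log n)$. If every agent also receives at most $m$ reviews, it is $O(1+\log m)$, independently of $n$ and $k$.

Second, the mechanism rests on a new subroutine, Rebalance. Each of its rounds divides our bound on the error in the expected number of winners by twelve, at a constant cost in score.

Third, we compare this guarantee with what other mechanisms can achieve. For $k\ge3$ and $n=2k$, every strategyproof mechanism that selects at most $k$ agents loses at least a fraction $1/(6k)$ of the optimum on some normalized profile.

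We thus add a near-optimal guarantee to the strategyproofness theorem of [2]. Aziz et al. also prove monotonicity and committee monotonicity, and we claim neither for our mechanism.

## 2 Discussion and Related Work

Strategyproof, or impartial, selection was introduced by Alon et al. [1] and by Holzman and Moulin [11]. For approval votes, Alon et al. select exactly $k$ agents through a random partition and obtain a fraction $1-O(k^{-1/3})$ of the optimum. Fischer and Klimm [8] attain the optimal fraction $1/2$ for $k=1$. Bjelde et al. [3] improve the guarantees for small $k$ and prove an upper bound of $(k+1)/(k+2)$. Cembrano, Klimm and Merino [6] treat weighted votes under combinatorial constraints.

The closest earlier guarantee is that of Kurokawa et al. [12]. Their Credible Subset mechanism obtains a fraction $k/(k+m)$ of the optimum, but it sometimes selects nobody. On normalized profiles, we replace its linear dependence on $m$ by a logarithmic one and always fill all $k$ places. The guarantees just listed do not require normalization, whereas ours does. Normalized reviews include, after scaling, Borda scores and ballots that approve a fixed number of agents.

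Additive guarantees were introduced by Caragiannis et al. [4], who obtain a loss of $O(\sqrt n)$ for one winner and one nomination per agent. Cembrano et al. [5] match this deterministically. We know of no earlier strategyproof mechanism whose total loss on normalized profiles is polylogarithmic for all $k$.

We borrow several ideas. Judging an agent on the profile without her own review is the basis of [12] and of the rule of Tamura and Ohseto [15]. Giving a remainder to an agent whose report is ignored comes from the dollar division rules of de Clippel et al. [7], and it resembles the default agent of [11]. Our starting rule is an adaptive version of the clipped linear lottery studied, without incentives, by Goldberg et al. [9]. They describe its earlier history, and also the three-tier funding lotteries that we use in a smoothed form. The function $\Psi$ in Section 5 comes from a standard formula for the sum of the $k$ largest numbers [14]. The final draw is systematic sampling [13], in random order as in [10]. The new ingredient is the repeated absorption of the remainder by agents in growing windows around the cutoff.

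## 3 Setup and Survey of Existing Mechanisms

Let $N=\{1,\dots,n\}$, let $1\le k<n$ and $1\le m\le n-1$, and put $\mu=\min\{m,k\}$. A *profile* $v$ consists of values $v_i(j)\ge0$ with $v_i(i)=0$. Each review $v_i$ has at most $m$ positive entries and satisfies $\sum_jv_i(j)\le1$. The profile is *normalized* if every review sums to exactly $1$. As in [2], inputs are normalized. The other profiles are used internally: $v^{-i}$ denotes $v$ with the review of agent $i$ replaced by zeros.

The *score* of $j$ is $x_j(v)=\sum_iv_i(j)$. Let $T(v)$ be a set of $k$ agents with the highest scores, $\mathrm{OPT}(v)$ their total score, and $\tau(v)$ the $k$-th highest score. We omit $v$ when it is clear. Both $\tau$ and the average score are at most $\mathrm{OPT}/k$. On normalized profiles, $k\le\mathrm{OPT}\le n$.

Deleting the review of $i$ leaves $x_i$ unchanged and lowers the other scores by at most $1$ in total. We write $y_+=\max\{y,0\}$ and $\operatorname{clip}(y)=\min\{1,y_+\}$.

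### 3.1 Mechanisms

**Vanilla:** Select $T(v)$. This is our benchmark, and it is not strategyproof.

**Partition [1, 2]:** Split the agents into $\ell$ clusters. Take about $k/\ell$ winners from each, using only reviews from outside that cluster.

**ExactDollarPartition [2]:** Each agent reviews only outside her cluster. A cluster receives a quota proportional to its total score. The quotas are rounded at random, preserving their sum and their expectations, and each is filled with the best agents of its cluster.

**Credible Subset [12]:** Let $\nu\le m$ be the number of agents outside $T$ who would enter the top $k$ by withholding their own review. With probability $(k+\nu)/(k+m)$, choose $k$ winners uniformly from these agents and $T$. Otherwise choose nobody.

### 3.2 Properties of Mechanisms

**Strategyproofness:** As in [2], an agent's probability of selection does not depend on her own review.

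**Exactness:** Every possible outcome has exactly $k$ winners.

**Anonymity:** Renaming the agents renames the distribution of outcomes in the same way.

**Loss:** The loss on $v$ is $\mathrm{OPT}(v)$ minus the expected total score of the winners.

We also work with probabilities that need not sum to $k$. A *rule* is a map $f$ from profiles to $[0,1]^n$. It is *impartial* if $f_j(v)=f_j(v^{-j})$ for all $j$ and $v$. Deletions commute, so for an impartial rule $f_j(v^{-i})$ is also independent of $v_j$.

The *excess* of $y\in\mathbb R^n$ is $e(y)=\sum_jy_j-k$, and its *regret* is

$$R_v(y)=\sum_{j\in T}(x_j-\tau)(1-y_j)+\sum_{j\notin T}(\tau-x_j)y_j=\mathrm{OPT}-y\cdot x+\tau\,e(y).\tag{1}$$

The regret is affine in $y$, with coefficient $\tau-x_j$ on $y_j$. For $y\in[0,1]^n$, every term in the two sums is nonnegative.

## 4 ExactDollarWindow

The mechanism starts from impartial probabilities that have small regret and sum to almost $k$. It mixes in a little of the uniform lottery, which gives every probability room to move. Each agent then absorbs one $n$-th of the excess that arises when her own review is deleted. The accuracy needed for this depends on $\mathrm{OPT}/k$, which we compute for each agent without her review.

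The starting probabilities come from Rebalance, which we describe and analyze in Section 5. Here we need only the conclusion of Theorem 3. For an absolute constant $C'$ and every $t\ge1$, Rebalance$(t)$ is an anonymous impartial rule $f^t$ such that, on every profile,

$$|e(f^t(v))|\le1/t,\qquad R_v(f^t(v))\le C'(1+\ln(\mu t)).\tag{2}$$

Put $D=208$, $\kappa=\min\{k,n-k\}$ and $\eta(v)=D+\mathrm{OPT}(v)/k$. For $s=0,1,2,\dots$, let $t_s=2^sD$ and $\gamma_s=D/(\kappa t_s)\le1$. Let $\pi_s$ be the function on $[D,\infty)$ that is $1$ at $t_s$, is $0$ at every other $t_{s'}$, and is linear between consecutive points of this sequence. These functions sum to $1$.

**Algorithm 1: ExactDollarWindow**

*Input:* a normalized profile. *Output:* a set of winners.

1. Define the rules $b^s=(1-\gamma_s)f^{t_s}+\gamma_s(k/n,\dots,k/n)$.
2. Define the rule $b$, on all profiles, by $b_j(v)=\sum_s\pi_s(\eta(v^{-j}))\,b^s_j(v)$.
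3. For the input $v$, compute
$$p_j=\frac1n\sum_{i\in N}b_j(v^{-i})-\frac1n\,e\big(b(v^{-j})\big).$$
4. Lay half-open intervals of lengths $p_j$ end to end from $0$, in a uniformly random order. Draw $U$ uniformly from $[0,1)$. Select the agents whose intervals contain one of $U,U+1,\dots,U+k-1$.

**Theorem 1.** *ExactDollarWindow is well defined, exact, anonymous and strategyproof.*

We begin with a lemma about step 2.

**Lemma 1.** *The rule $b$ is impartial. On every profile $v$, with $\eta=\eta(v)$,*

$$\frac{104}{n\eta}\le b_j(v)\le1-\frac{104}{n\eta},\qquad |e(b(v))|\le\frac{52}{\eta},\qquad R_v(b(v))\le3C'(1+\ln(2\mu\eta))+12D.$$

*Proof.* Neither $\eta(v^{-j})$ nor $b^s_j(v)$ depends on $v_j$, so $b$ is impartial.

We have $\eta/2\le\eta-1/k\le\eta(v^{-j})\le\eta$. If $\pi_s$ is nonzero at $\eta$ or at some $\eta(v^{-j})$, it follows that $\eta/4<t_s<2\eta$. At most three indices $s$ satisfy this, and we consider only these.

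Both $b^s_j$ and $1-b^s_j$ are at least $\gamma_s\kappa/n=D/(nt_s)\ge104/(n\eta)$. Taking convex combinations gives the first claim.

Next, $|e(b^s(v))|\le1/t_s\le4/\eta$ and $\|b^s(v)\|_1\le2k$. The slopes of $\pi_s$ are at most $2/t_s\le8/\eta$ in absolute value. Hence

$$\Big\|b(v)-\sum_s\pi_s(\eta)\,b^s(v)\Big\|_1\le3\cdot\frac{8}{k\eta}\cdot2k=\frac{48}{\eta},$$

which gives the second claim.

The uniform lottery has regret $\mathrm{OPT}-\frac kn\sum_jx_j\le\frac{n-k}{n}\mathrm{OPT}$. Since $(n-k)/(n\kappa)\le1/k$, its contribution to the regret of $b^s(v)$ is at most $D\cdot\mathrm{OPT}/(kt_s)\le4D$. Each term of (1) for $b(v)$ is a convex combination of the corresponding nonnegative terms for the $b^s(v)$. So $R_v(b(v))$ is at most the sum of their regrets, and (2) gives the third claim. ∎

*Proof of Theorem 1.* Let $\eta=\eta(v)$. We have $\eta/2\le\eta(v^{-i})\le\eta$ for all $i$. By Lemma 1, the average in step 3 lies between $104/(n\eta)$ and $1-104/(n\eta)$, and the subtracted term has absolute value at most $104/(n\eta)$. Thus $p_j\in[0,1]$. Moreover,

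$$\sum_jp_j=\frac1n\sum_i\big(k+e(b(v^{-i}))\big)-\frac1n\sum_je(b(v^{-j}))=k.$$

The intervals in step 4 therefore partition $[0,k)$, and none contains two of the sampled points. Exactly $k$ agents win, and agent $j$ wins with probability $p_j$. Since $b$ is impartial, no term of $p_j$ depends on $v_j$. Finally, no step uses the names of the agents. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, on every normalized profile, the loss of ExactDollarWindow is at most $C(1+\ln\mu+\ln(\mathrm{OPT}/k))$. In particular:*

1. *the loss is at most $C(1+\ln n)$;*
2. *the expected total score of the winners is at least $\big(1-C(1+\ln\mu)/k\big)\mathrm{OPT}$;*
3. *if every agent receives at most $m$ reviews, the loss is at most $C(1+2\ln m)$.*

*Proof.* Let $\eta=\eta(v)$ and $\Gamma=3C'(1+\ln(2\mu\eta))+12D$. By Lemma 1, the vector $b(v^{-i})$ has regret at most $\Gamma$ on $v^{-i}$, and its excess is at most $104/\eta$ in absolute value. Also $0\le\tau(v^{-i})\le\eta$. By (1),

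$$b(v^{-i})\cdot x(v)\ge b(v^{-i})\cdot x(v^{-i})\ge\mathrm{OPT}(v^{-i})-104-\Gamma\ge\mathrm{OPT}(v)-105-\Gamma.$$

The subtracted terms in step 3 cost at most $\frac{104}{\eta}\cdot\frac1n\sum_jx_j\le104$. The loss is therefore at most $\Gamma+209$. On a normalized profile $\eta\le(D+1)\mathrm{OPT}/k$, which gives the bound.

Item 1 follows from $\mu\cdot\mathrm{OPT}/k\le n$. Item 2 follows from $1+\ln\mu+\ln y\le(1+\ln\mu)y$ for $y=\mathrm{OPT}/k\ge1$. Under the assumption of item 3, every score is at most $m$. ∎

**Remark 1.** ExactDollarPartition also resists coalitions within a cluster, and our construction extends to that requirement. Fix clusters of size at most $d$, with no reviews inside a cluster. Divide all values by $d$, let $v^{-i}$ delete the reviews of the whole cluster of $i$, and use $dm$ in place of $m$. Deletions still commute and leave $x_i$ unchanged, and each lowers at most $dm$ scores by at most $1$ in total. These are the only facts about deletion used here and in Section 5. No cluster can then affect the probabilities of its members. Since $\mu\eta\le(D+1)n$, the loss in the original units is $O(d\log n)$.

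## 5 A Rebalancing Rule

The subroutine Rebalance does not need exact normalization. It gives the following trade-off between the accuracy of the number of winners and their quality.

**Theorem 3.** *There is an absolute constant $C'$ such that, for every $t\ge1$, Rebalance$(t)$ is an anonymous impartial rule $f^t$ with $|e(f^t(v))|\le1/t$ and $R_v(f^t(v))\le C'(1+\ln(\mu t))$ on every profile $v$.*

The proof takes several lemmas. Throughout, $H=24000$, and $B\ge50H$ is a parameter that is fixed in Algorithm 2.

### 5.1 Leaving One Out: The Need for Rebalancing

The simplest impartial rule selects $j$ if she is in the top $k$ of $v^{-j}$. Its excess can be very large: if everyone splits her dollar equally among all the others, then all $n$ agents are selected. We start from a smoothed version of this rule. It has small regret, but we can bound its excess only by $O(\mu)$.

For $\lambda\in\mathbb R$, define

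$$\Psi_v(\lambda)=k\lambda+\sum_j(x_j-\lambda)_+-\mathrm{OPT}=\sum_{j\in T}(\lambda-x_j)_++\sum_{j\notin T}(x_j-\lambda)_+.\tag{3}$$

This function is convex, piecewise linear and nonnegative. It vanishes at $\tau$ and tends to infinity in both directions. For $L\ge0$, the set $\{\lambda:\Psi_v(\lambda)\le L\}$ is therefore an interval $S_L(v)=[\alpha_L(v),\beta_L(v)]$ that contains $\tau$, with $\Psi_v=L$ at both ends. Its length $|S_L|$ is continuous, strictly increasing and unbounded in $L$.

**Lemma 2.** *For every profile $v$ and agent $i$:*

*(a) $|\Psi_{v^{-i}}-\Psi_v|\le1$. Hence $S_L(v^{-i})\subseteq S_{L+1}(v)$ and $S_L(v)\subseteq S_{L+1}(v^{-i})$.*

*(b) $|S_L|\ge L/k$, and $|S_L|\ge(L/L')\,|S_{L'}|$ whenever $0<L\le L'$.*

*(c) For all $\alpha<\beta$,*
$$\sum_j\operatorname{clip}\Big(\frac{x_j-\alpha}{\beta-\alpha}\Big)=k+\frac{\Psi_v(\alpha)-\Psi_v(\beta)}{\beta-\alpha}.$$

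*Proof.* For (a), deleting a review lowers each of $\sum_j(x_j-\lambda)_+$ and OPT by an amount in $[0,1]$. For (b), we have $\Psi_v(\tau+y)\le ky$ for $y\ge0$. By convexity, shrinking $S_{L'}$ towards $\tau$ by the factor $L/L'$ gives a subset of $S_L$. For (c), the $j$-th summand equals $\big((x_j-\alpha)_+-(x_j-\beta)_+\big)/(\beta-\alpha)$. ∎

Our *base rule* is

$$g_j(v)=\operatorname{clip}\Big(\frac{x_j-\alpha_B(v^{-j})}{\beta_B(v^{-j})-\alpha_B(v^{-j})}\Big).$$

It is impartial because $x_j(v)=x_j(v^{-j})$.

**Lemma 3.** *On every profile, $g_j=1$ for scores above $S_{B+1}$, and $g_j=0$ for scores below it. Moreover,*

$$R_v(g(v))\le3B,\qquad|e(g(v))|\le4\min\{m,\,1/|S_{B+1}|\}\le4\mu.$$

*Proof.* Fix $j$ and write $S_B(v^{-j})=[\alpha',\beta']$. By Lemma 2(a), $\tau\in[\alpha',\beta']\subseteq S_{B+1}$, which gives the first claim.

If $j\notin T$ and $g_j>0$, then $\alpha'<x_j\le\tau\le\beta'$, and so

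$$(\tau-x_j)g_j\le(\beta'-\alpha')g_j=x_j-\alpha'\le x_j-\alpha_{B+1}.$$

By (3), these terms sum to at most $\Psi_v(\alpha_{B+1})=B+1$. Symmetrically, $(x_j-\tau)(1-g_j)\le(\beta_{B+1}-x_j)_+$ for $j\in T$, and these terms also sum to at most $B+1$. The regret is thus at most $2B+2\le3B$.

For the excess, put $\Delta=|S_{B+1}|$ and $\delta=\min\{1,m\Delta\}$. The function $\Psi_{v^{-j}}-\Psi_v$ is $m$-Lipschitz, because at most $m$ scores change. It is nonnegative at $\tau(v)$ and nonpositive at $\tau(v^{-j})$, and both points lie in $S_{B+1}$. It therefore has a zero in $S_{B+1}$. Together with Lemma 2(a), this bounds its absolute value on $S_{B+1}$ by $\delta$.

Thus $\Psi_v(\alpha')$ and $\Psi_v(\beta')$ lie in $[B-\delta,B+\delta]$. It follows that

$$\alpha_{B+\delta}\le\alpha'\le\alpha_{B-\delta},\qquad\beta_{B-\delta}\le\beta'\le\beta_{B+\delta}.$$

The value $\operatorname{clip}((x-\alpha)/(\beta-\alpha))$ is nonincreasing in both $\alpha$ and $\beta$. Applying Lemma 2(c) to the pairs $(\alpha_{B+\delta},\beta_{B-\delta})$ and $(\alpha_{B-\delta},\beta_{B+\delta})$ gives $|e(g(v))|\le2\delta/|S_{B-1}|$. By Lemma 2(b), $|S_{B-1}|\ge\Delta/2$ and $\Delta\ge1/k$, which completes the proof. ∎

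### 5.2 Rebalancing in Windows

Call an impartial rule $f$ *$(w,\Lambda)$-good* if the following hold on every profile $v$:

- **(G1)** $f_j(v)=1$ if $x_j>\beta_{B+1}+w$, and $f_j(v)=0$ if $x_j<\alpha_{B+1}-w$.
- **(G2)** $|e(f(v))|\le H/w$.
- **(G3)** $R_v(f(v))\le\Lambda$.

By Lemma 3, $g$ is $(1/\mu,3B)$-good. Now fix $w>0$ and a $(w,\Lambda)$-good rule $f$ with $3B\le\Lambda\le4B$, and put $\rho=H/w$. One round of Rebalance turns $f$ into a $(12w,\Lambda+50H)$-good rule $f^+$.

Informally, the excess of $f$ is absorbed by agents whose scores lie within $O(w)$ of the cutoff. Moving probability $O(\rho)$ among these agents costs only a constant. Each of them must be judged without her own review, so they disagree slightly about who is absorbing what. We will show that this creates a new excess of $O(1/w)$, with a constant that does not depend on $H$.

**Placing the window.** Let $L(v)$ be the least $L\ge0$ with $|S_L(v)|\ge w$. If $L(v)>0$, then $I(v)=S_{L(v)}(v)$ has the form $[a(v),a(v)+w]$. For each integer $c$, define

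$$\omega_c(v)=\operatorname{clip}\Big(\frac{L(v)}B-2\Big)\cdot\Big(1-\Big|\frac{a(v)}w-c\Big|\Big)_+,$$

with $\omega_c(v)=0$ when $L(v)=0$. These weights sum to $\operatorname{clip}(L(v)/B-2)$. *Window $c$* is the interval $[(c-6)w,(c+6)w]$, and its *core* is $[(c-5)w,(c+5)w]$. We say that an agent is in, above or below an interval if her score is.

**Absorbing within a window.** For window $c$ and a given profile, define

$$u_i=\operatorname{clip}(x_i/w-c-5),\qquad\bar u_i=\operatorname{clip}(x_i/w-c+6),\qquad h_i=\bar u_i-u_i.$$

Each of these is a $(1/w)$-Lipschitz function of $x_i$. The value $h_i$ is $1$ in the core and $0$ outside the window. Further, let

$$P=k-\sum_iu_i,\qquad Q=\sum_i\bar u_i-k,\qquad Z=P+Q=\sum_ih_i,\qquad M=\min\{P,Q\},$$

$$q=h/Z,\qquad z=u+Pq,\qquad\theta=\rho/M.$$

The distribution $q$ specifies who absorbs the excess. The vector $z$ is a lottery with $e(z)=0$, and mixing it in with weight $\theta$ makes room for the absorption. Lemma 5 shows that $M\ge\rho$ wherever these quantities are used.

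Now fix a profile $v$. Unprimed symbols refer to $v$. In a formula for agent $j$, primed symbols refer to $v^{-j}$. Let $\varepsilon_j=e(f(v^{-j}))$, so that $|\varepsilon_j|\le\rho$. Define

$$F_j=\begin{cases}1&\text{if $j$ is above the core,}\\ \sum_iq'_i\,f_j(v^{-i})&\text{if $j$ is in the core,}\\ 0&\text{if $j$ is below the core,}\end{cases}$$

$$y^c_j=(1-\theta')(F_j-q'_j\varepsilon_j)+\theta'z'_j.\tag{4}$$

The new rule is

$$f^+_j(v)=g_j(v)+\sum_{c:\ \omega_c(v^{-j})>0}\omega_c(v^{-j})\big(y^c_j-g_j(v)\big).\tag{5}$$

Nothing in (4) or (5) depends on $v_j$, so $f^+$ is impartial.

**Algorithm 2: Rebalance$(t)$**

1. Let $r=\lceil\log_{12}(H\mu t)\rceil$ and $B=50Hr$.
2. Let $f\leftarrow g$ and $w\leftarrow1/\mu$.
3. Repeat $r$ times: replace $f$ by the rule $f^+$ of (5), and then replace $w$ by $12w$.
4. Return the rule $f$.

To analyze one round, keep $v$ fixed and write $L=L(v)$ and $I=I(v)=[a,a+w]$. Call $c$ *active* if $\omega_c$ is positive at $v$ or at some $v^{-j}$.

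**Lemma 4.** *Suppose that some $c$ is active. Then $L>2B-1$, and at most four integers are active. Every active $c$ satisfies*

$$S_{B+2}(v)\subseteq I\subseteq[(c-2)w,(c+3)w],\qquad|\omega_c(v^{-j})-\omega_c(v)|\le6/L\quad\text{for all }j.$$

*Proof.* Lemma 2(a) gives $|L(v^{-j})-L|\le1$. Hence $L>2B-1\ge B+2$, and every $L(v^{-j})$ is positive.

Both $I$ and $I(v^{-j})$ have length $w$ and lie in $S_{L+2}(v)$, whose length is at most $w(1+2/L)$ by Lemma 2(b). So $|a(v^{-j})-a|\le2w/L$. An active $c$ therefore satisfies $|a/w-c|<2$, which gives both the count and the position of $I$.

On passing from $v$ to $v^{-j}$, the second factor of $\omega_c$ changes by at most $2/L$. The first factor changes by at most $1/B$, and it changes only if $L\le3B+1$, in which case $1/B\le4/L$. Both factors lie in $[0,1]$, so their product changes by at most $6/L$. ∎

**Lemma 5.** *Let $c$ be active. Then (4) defines a vector $y^c\in[0,1]^n$ that is $1$ above window $c$ and $0$ below it, and*

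$$|e(y^c)|\le10/w,\qquad R_v(y^c)\le\Lambda+49H+109.$$

*Proof.* We proceed in four steps.

*Step 1: there is room to absorb.* We have $\tau\in I$ and $\Psi_v(a+w)=L$. In (3), only members of $T$ with scores in $I$ contribute to $\Psi_v(a+w)$, and each contributes at most $w$. So there are at least $L/w$ of them. These agents, and all agents outside $T$, have $u_i=0$. Hence $P\ge L/w$.

In the same way, $\Psi_v(a)=L$ shows that at least $L/w$ agents outside $T$ have scores in $I$. These agents, and all members of $T$, have $\bar u_i=1$. Hence $Q\ge L/w$, and so $M\ge B/w\ge50\rho$.

Deleting a review changes each of $P,Q,Z,M$ by at most $1/w$. It also changes $h$ by at most $1/w$ in the $\ell_1$ norm. Consequently $Z'\ge M'\ge\rho$ and $\theta,\theta'\in(0,1]$.

We have $z'_j\ge P'q'_j$ and $1-z'_j\ge h'_j-P'q'_j=Q'q'_j$. Thus both $\theta'z'_j$ and $\theta'(1-z'_j)$ are at least $\rho q'_j\ge|q'_j\varepsilon_j|$. Since $F_j\in[0,1]$, this gives $y^c_j\in[0,1]$. Outside the window, $q'_j=0$ and $z'_j=F_j$, so $y^c_j=F_j$.

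*Step 2: averaging over deletions is cheap.* Let $A=\sum_iq_i\,f(v^{-i})$, so that $e(A)=\sum_iq_i\varepsilon_i$. Both $\tau(v)$ and $\tau(v^{-i})$ lie in $S_1(v)\subseteq I$. Restoring the review of $i$ raises OPT by at most $1$ and lowers no score. Hence (1) gives

$$R_v(f(v^{-i}))\le R_{v^{-i}}(f(v^{-i}))+1+w|\varepsilon_i|\le\Lambda+1+H.$$

The same bound holds for $R_v(A)$.

Let $G$ agree with $A$ in the core, and be $1$ above the core and $0$ below it. We have $S_{B+1}(v^{-i})\subseteq S_{B+2}(v)$. By Lemma 4 and (G1), $f_j(v^{-i})=0$ when $x_j(v^{-i})<(c-3)w$, and $f_j(v^{-i})=1$ when $x_j(v^{-i})>(c+4)w$.

An agent below the core therefore has $A_j=0$ already. An agent $j$ above the core has $f_j(v^{-i})=1$ unless $v_i(j)>w$. For each $i$ there are at most $1/w$ such agents, because $i$ has only one dollar. Thus $G$ arises from $A$ by adding probability at most $1/w$ in total, all of it to agents with scores above $\tau$. We conclude that

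$$0\le e(G)-e(A)\le1/w,\qquad R_v(G)\le\Lambda+1+H.\tag{6}$$

*Step 3: the old excess cancels.* Consider the unprimed version of (4),

$$\tilde y_j=(1-\theta)(G_j-q_j\varepsilon_j)+\theta z_j.$$

Since $e(z)=0$ and $\sum_jq_j\varepsilon_j=e(A)$, we obtain

$$e(\tilde y)=(1-\theta)\big(e(G)-e(A)\big)\in[0,1/w].\tag{7}$$

Both $G$ and $z$ lie between $u$ and $\bar u$ in every coordinate. The triangle inequality through $u$ gives $\|z-G\|_1\le2P+e(G)$, and through $\bar u$ it gives $\|z-G\|_1\le2Q-e(G)$. As $|e(G)|\le\rho+1/w\le M$, we have

$$\|z-G\|_1\le3M,\qquad\|\tilde y-G\|_1\le3\theta M+\rho=4\rho.\tag{8}$$

*Step 4: the agents nearly agree.* For each $j$,

$$y^c_j-\tilde y_j=(1-\theta')(F_j-G_j)-(1-\theta')(q'_j-q_j)\varepsilon_j+\theta'(z'_j-z_j)+(\theta'-\theta)(z_j-G_j+q_j\varepsilon_j).$$

The score of $j$ is the same in $v$ and $v^{-j}$, so $u'_j=u_j$ and $h'_j=h_j$. It follows that $|q'_j-q_j|\le q_j/(wZ')$. We bound the absolute values of the four terms, summed over $j$.

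- The first term vanishes outside the core. In the core it is at most $\|q'-q\|_1\le(\|h'-h\|_1+|Z'-Z|)/Z\le2/(wZ)$. The core contains at most $Z$ agents, so the sum is at most $2/w$.
- The second term is at most $\rho q_j/(wZ')\le q_j/w$. The sum is at most $1/w$.
- The third term is at most $q_j|P'-P|+P'|q'_j-q_j|\le2q_j/w$. The sum is at most $2/w$.
- For the fourth term, $|\theta'-\theta|=\theta'|M-M'|/M\le1/(wM)$. By (8), the sum is at most $(3M+\rho)/(wM)\le4/w$.

Hence $\|y^c-\tilde y\|_1\le9/w$, and (7) gives $|e(y^c)|\le10/w$.

Finally, $y^c$ and $G$ differ only inside the window, where all scores are within $12w$ of $\tau$. By (6) and (8),

$$R_v(y^c)\le\Lambda+1+H+12w\,(4\rho+9/w)=\Lambda+49H+109.\qquad∎$$

The agents also disagree about the weights in (5). The next lemma lets us bound the effect of this.

**Lemma 6.** *Suppose that $L>0$, and let $\mathbf 1_T$ be the indicator vector of $T$. Every $y\in[0,1]^n$ satisfies*

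$$\|y-\mathbf 1_T\|_1\le|e(y)|+8\big(L+R_v(y)\big)/w.$$

*Proof.* The norm is the sum of $\sum_{j\in T}(1-y_j)$ and $\sum_{j\notin T}y_j$, and these two sums differ by $e(y)$. It suffices to bound one of them by $4(L+R_v(y))/w$.

One end of $I$ is at distance at least $w/2$ from $\tau$. Suppose it is the right end. Each member of $T$ with $x_j\le\tau+w/4$ contributes at least $w/4$ to $\Psi_v(a+w)=L$, so there are at most $4L/w$ of them. Every other member contributes at least $(w/4)(1-y_j)$ to $R_v(y)$. This bounds the first sum.

If it is the left end, the same argument bounds the second sum. We use $\Psi_v(a)=L$ and split the agents outside $T$ at $\tau-w/4$. ∎

**Lemma 7.** *The rule $f^+$ is $(12w,\Lambda+50H)$-good.*

*Proof.* Write $g$ for $g(v)$. If $L\le3B$, then $|S_{B+1}|\ge|S_{3B}|/3\ge w/3$ by Lemma 2(b). Lemma 3 then gives

$$|e(g)|\le12/w\qquad\text{whenever }L\le3B.\tag{9}$$

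If no $c$ is active, then $f^+(v)=g$ and $L\le2B$. All three conditions follow from Lemma 3 and (9).

Assume now that some $c$ is active, so that $L\ge B+2$. Each $f^+_j(v)$ is a convex combination of $g_j$ and values $y^c_j$, so it lies in $[0,1]$. Every active window has length $12w$ and contains $S_{B+1}$. Both $g$ and $y^c$ are $1$ above window $c$ and $0$ below it. This proves (G1) with $12w$ in place of $w$.

Let $\tilde f=g+\sum_c\omega_c(v)(y^c-g)$, where the sum is over active $c$. This is a convex combination of whole vectors, and $g$ has positive weight in it only if $L<3B$. By Lemmas 3 and 5, (9), and $\Lambda\ge3B$,

$$|e(\tilde f)|\le12/w,\qquad R_v(\tilde f)\le\Lambda+49H+109.$$

Lemmas 2(b) and 3 give $|e(g)|\le4L/((B+1)w)\le L/w$ and $R_v(g)\le3L$. Lemma 5 gives $|e(y^c)|\le L/w$ and $R_v(y^c)\le5B\le5L$. Applying Lemma 6 to both vectors, we get

$$\|y^c-g\|_1\le(1+48+1+32)\,L/w=82L/w.$$

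By Lemma 4,

$$\|f^+(v)-\tilde f\|_1\le4\cdot\frac6L\cdot\frac{82L}{w}=\frac{1968}{w}.$$

Therefore $|e(f^+(v))|\le1980/w\le H/(12w)$, which is (G2).

The vectors $f^+(v)$ and $\tilde f$ differ only in active windows, and hence only at scores within $12w$ of $\tau$. So

$$R_v(f^+(v))\le\Lambda+49H+109+12\cdot1968\le\Lambda+50H,$$

which is (G3). ∎

*Proof of Theorem 3.* The base rule is $(1/\mu,3B)$-good. Since $3B+50Hr=4B$, Lemma 7 applies in each of the $r$ rounds. The final rule is therefore impartial and $(12^r/\mu,4B)$-good. Its excess is at most $H\mu/12^r\le1/t$ in absolute value, and its regret is at most $4B=200Hr=O(1+\ln(\mu t))$. All the formulas that define it treat the agents symmetrically. ∎

**Remark 2.** Evaluating $f^+$ on one profile takes $n$ evaluations of $f$ and polynomially many further arithmetic operations. ExactDollarWindow therefore uses $n^{O(1+\ln(\mu\,\mathrm{OPT}/k))}$ operations. This is $n^{O(\log n)}$ in general. It is polynomial when each agent writes and receives a bounded number of reviews.

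## 6 Analytical Comparisons with Other Mechanisms

### 6.1 Comparison with Partition Mechanisms and Credible Subset

ExactDollarPartition sets the quota of a cluster by its total score. That total need not reflect how many strong agents the cluster contains.

**Example 1.** Fix $\ell\ge2$ clusters of $2k$ agents each, arranged in a cycle. Every agent gives her whole dollar to one agent of the next cluster. In the first cluster, $k$ agents receive two dollars each and the others receive nothing. In all other clusters, everyone receives one dollar. Then $\mathrm{OPT}=2k$.

All clusters have the same total score, so ExactDollarPartition takes $k/\ell$ winners from each in expectation. Its expected score is $k+k/\ell$, and its loss is at least $k/2$. The same holds for Partition when $\ell$ divides $k$. On this profile, with $m=1$, Theorem 2 bounds the loss of ExactDollarWindow by a constant.

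The example is a worst case for a given clustering. It makes no claim about average performance over random clusterings.

Credible Subset loses for a different reason. If the $k$-th score exceeds the next one by more than $1$, then $\nu=0$, and the mechanism selects nobody with probability $m/(k+m)$. For $m\ge k$, it then loses at least half of the optimum. ExactDollarWindow loses a fraction $O((1+\log k)/k)$ on every normalized profile, whatever the value of $m$.

### 6.2 Comparison with Arbitrary Mechanisms

Some loss is unavoidable. The following bound adapts the familiar argument with two agents who nominate each other [1] to normalized profiles.

**Theorem 4.** *Let $k\ge3$, $n\ge2k$ and $m\ge1$. Every strategyproof mechanism that selects at most $k$ agents has loss at least $1/3$ on some normalized profile. For $n=2k$, it obtains at most a fraction $1-1/(6k)$ of the optimum on that profile.*

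*Proof.* Choose a set $K$ of $k-1$ agents that contains neither agent $1$ nor agent $2$. Agents $1$ and $2$ give their dollars to each other. The members of $K$ pass their dollars around a cycle. Each of the remaining $n-k-1\ge k-1$ agents gives her dollar to a member of $K$, in such a way that every member receives at least one of these dollars. Every score in $K$ is then at least $2$.

Let $p$ be the vector of selection probabilities, and put $\delta=\sum_{j\in K}(1-p_j)$. Then $p_1+p_2\le1+\delta$, so the loss is at least $2\delta+1-(p_1+p_2)\ge\delta$.

Without loss of generality, $p_1\le(1+\delta)/2$. Let agent $1$ move her dollar to a member of $K$. Her probability does not change, and she is now the only agent outside $K$ with a positive score. The loss on this second profile is at least $1-p_1\ge(1-\delta)/2$.

One of $\delta$ and $(1-\delta)/2$ is at least $1/3$. The last claim follows from $\mathrm{OPT}\le n$. ∎

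Theorems 2 and 4 together bound the smallest worst-case relative loss of an exact strategyproof mechanism, taken over all $n$ and all normalized profiles. It lies between $\Omega(1/k)$ and $O((1+\log\mu)/k)$. For every fixed $m$, it is $\Theta(1/k)$.

## 7 Conclusion

When each reviewer divides one dollar, a strategyproof mechanism can select exactly $k$ agents and give up only $O(\log n)$ dollars in total. The error in the number of winners is absorbed first by the agents closest to the cutoff, where a correction is cheap. Only a shrinking remainder reaches the agents farther away.

Two theoretical questions remain. We do not know whether the logarithm in Theorem 2 can be replaced by a constant. We also do not know whether a comparable guarantee is compatible with monotonicity and committee monotonicity. On the practical side, our constants are too large to give a useful bound for a typical funding panel, and a simpler mechanism with a similar guarantee would be valuable.
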